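# A PARITY PROOF OF THE COVERAGE EXPANSIONS FOR THE ITERATED m OUT OF n BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cheung, Lee and Young (2005) expanded the coverage probabilities of three m out of n bootstrap percentile limits for a smooth function of a mean. The function has zero gradient and positive definite Hessian at the true mean, and the population satisfies Cramér's condition and has nonsingular covariance and sufficiently many moments. We give a simpler proof, under the same conditions and with the same remainders. One lemma, obtained by Taylor expansion of an even function, serves at every level of resampling. A sign in one of the published expansions is corrected.

*Key words and phrases:* bootstrap iteration, coverage error, Edgeworth expansion, m out of n bootstrap, parity.

## 1. Introduction

Bootstrap confidence limits are usually compared through the order of their coverage error, which is found by Edgeworth expansion. Each level of resampling lengthens the calculation, although few of the terms calculated survive in the answer. Much is saved if the terms that disappear can be recognized in advance.

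For a smooth function of a mean whose gradient vanishes at the true mean, Babu (1984) showed that the ordinary bootstrap is inconsistent. Shao (1994) restored consistency with resamples of size $m=o(n)$, a device due to Bretagnolle (1983). Cheung, Lee and Young (2005), referred to below as CLY, studied what is gained by calibrating the resulting percentile limit in the manner of Beran (1987) and Hall and Martin (1988). Their main result, Proposition 1, gives three coverage expansions when the Hessian is positive definite. With suitable resample sizes, these yield errors $O(n^{-1/2})$ without iteration, $O(n^{-1/2})$ with the obvious iteration, and $O(n^{-2/3})$ with a modified one.

The proof in CLY, the only one we know, starts by constructing a vector square root of the statistic, term by term. Conditioning on this root and inverting its series gives an expansion for perturbed quadratic statistics. The coefficients of that expansion are then followed through each level of the bootstrap. Several of them, written there as $I$, $\Upsilon$, $\nabla H$ and $B$, are absent from the result.

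We need neither the square root nor these coefficients. For a sample of size $N$, let $\epsilon=N^{-1/2}$ and write the displacement of the population mean from the critical point as $\epsilon a$. The Edgeworth approximation to each probability of interest is a smooth *even* function of $(\epsilon,a)$. Its leading terms in these variables are therefore of three kinds: $\epsilon^2$, quadratic in $a$, and $\epsilon a$. The first is the ordinary sampling error, and the second is found from the normal distribution. The third is linear in the mean, and we pool it with all other effects of a change in the population moments. This pooled term keeps its form from one level of resampling to the next. At the outermost level the population is the true one and the term is zero, so it never has to be calculated.

Parity is a classical reason why statistics with chi-squared limits have expansions in whole powers of $n^{-1}$; see Chandra and Ghosh (1979) and Barndorff-Nielsen and Hall (1988). Treating $N^{-1/2}$ as a continuous variable is also familiar (Götze (1985)). What we add is a form of the argument that can be iterated. Our two preliminary estimates, which supply uniformity left implicit in CLY, use standard methods. One is the Fourier smoothing of Bhattacharya and Rao (1976), with Cramér's condition imposed on only some coordinates, in the spirit of Chibisov (1972) and Bai and Rao (1991). The other controls the empirical characteristic function, as in Babu and Singh (1984); see also Hall (1992, Chapter 5) and Song (2018).

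Sections 2 and 3 define the model and the confidence limits. Section 4 states the key lemma and the coverage expansions, and Section 5 comments on their scope. All proofs are in the Appendix.

## 2. Problem Setting

Let $X_1,\ldots,X_n$ be a random sample from a distribution $F$ on $\mathbb R^d$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Put $\theta=g(\mu)$ and $\hat\theta=g(\bar X)$. We assume throughout that

- $g$ is of class $C^6$ near $\mu$, $\nabla g(\mu)=0$, and $A=\nabla^2g(\mu)$ is positive definite;
- $F$ has finite moments up to a sufficiently high order, and its characteristic function satisfies Cramér's condition, $\limsup_{|\lambda|\to\infty}|\varphi_F(\lambda)|<1$.

These are the conditions of Proposition 1 of CLY, with the order of smoothness made explicit. By translation we take $\mu=0$ and $g(0)=0$.

One notation covers all levels of resampling. For a distribution $P$ with mean $\mu_P$, let $P_N$ be the empirical distribution of a random sample of size $N$ from $P$, and set

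$$R=N\{g(\mu_{P_N})-g(\mu_P)\},\qquad G_{N,P}(y)=\mathbb P_P(R\le y).$$

The m out of n percentile upper limit of nominal level $\alpha$ is

$$I_m(\alpha)=\hat\theta-n^{-1}G_{m,F_n}^{-1}(1-\alpha).$$

Inverses of monotone functions are generalized inverses.

## 3. Iterated Confidence Limits

With population $P$, sample size $N$ and resample size $k$, the percentile limit has coverage

$$\pi_{N,k,P}(\alpha)=\mathbb P_P\{R\ge G_{k,P_N}^{-1}(1-\alpha)\}.$$

In particular, $I_m(\alpha)$ has coverage $\pi_{n,m,F}(\alpha)$. Calibration estimates this function by $\pi_{M,L,F_n}$, which uses first-level resamples of size $M$ and second-level resamples of size $L$. The modified and the obvious iterated limits of CLY are, respectively,

$$J^\dagger_{m,M,L}(\alpha)=I_m\big(\pi_{M,L,F_n}^{-1}(\alpha)\big),\qquad J^*_{m,\ell}(\alpha)=J^\dagger_{m,m,\ell}(\alpha).$$

## 4. Theory

Let $Z_0\sim N(0,\Sigma)$ and $W=Z_0^TAZ_0/2$. The functions $H(y)=\mathbb P(W\le y)$ and $J(y)=\mathbb E[Z_0Z_0^T;W\le y]$ are smooth on $(0,\infty)$, and $H'>0$ there. Fix $\alpha\in(0,1)$ and put

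$$\beta=1-\alpha,\quad x=H^{-1}(\beta),\quad h=H'(x),\quad C=h^{-1}AJ''(x)A,\quad q(z)=\tfrac12z^TCz.$$

Choose $d\times d$ matrices with $\Xi\Xi^T=A/2$ and $\Xi\Delta^T+\Delta\Xi^T=C/2$, and define

$$D=\mathrm{tr}[\Xi^{-1}\Sigma^{-1}J(x)\Delta]-\beta\,\mathrm{tr}[\Xi^{-1}\Delta],\qquad K=\lim_{n\to\infty}n\{G_{n,F}(x)-\beta\}.$$

The limit is shown to exist in Section A.2. These are the constants $D(1-\alpha)$ and $K(H^{-1}(1-\alpha))$ of CLY. They write the second as $\mathbb E[\mathcal G_2(\Xi^TZ_0);W\le x]$, which is the same coefficient of $n^{-1}$ in $G_{n,F}(x)$, expressed through the Edgeworth series of their square root.

We need two conventions. First, call $P$ *$N$-regular* if

- it is carried by the support of $F$;
- its moments up to order $p$ are within $\gamma$ of those of $F$;
- $|\varphi_P(\lambda)-\varphi_F(\lambda)|\le\gamma$ for $|\lambda|\le N^2$.

Here $p$ is a sufficiently large constant and $\gamma>0$ a sufficiently small one. An $N$-regular distribution is also $k$-regular for $k\le N$.

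Second, let $\delta(P)$ be a finite list of differences between moments of $P$ and the corresponding moments of $F$. We write $\mathcal M(P)$ for any quantity satisfying

$$f_-(\delta(P))\le\mathcal M(P)\le f_+(\delta(P)),$$

where $f_\pm$ are fixed functions, smooth near the origin, with $f_\pm(0)=0$. Like the constant in an $O$ term, the list and the functions may change from one occurrence to the next. Linear functions of $\delta(P)$ and terms $O(|\delta(P)|^2)$ are $\mathcal M(P)$, and so are sums and constant multiples of $\mathcal M(P)$ terms. Also

$$\mathcal M(P)^2=O(|\delta(P)|^2),\qquad \mathcal M(F)=0.$$

Below, "small" means less in absolute value than a suitable positive constant. All $O$ and $\mathcal M$ bounds are uniform in the populations, sample sizes and small parameters concerned.

**Lemma 1.** *Let $P$ be $N$-regular, $a=N^{1/2}\mu_P$ and $\hat a=N^{1/2}\mu_{P_N}$. Let $\rho>0$ be small, and let $t,s$ be real numbers with $t^2+s^2+|a|^4+N^{-2}=O(\rho)$. Suppose that either*

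(a) *$T=x+t$ and $s=0$; or*

(b) *$N^{-1}=O(\rho)$, and $T$ is a statistic which, outside an event of probability $O(\rho)$, satisfies*

$$T=x+t-s\,q(\hat a)+\mathcal M(P_N)+O\{\rho(1+|\hat a|^4)\}.\tag{1}$$

*Then $\mathbb P_P(R<T)$ and $\mathbb P_P(R\le T)$ both equal*

$$\beta+ht+Ds+KN^{-1}+h\,q(a)+\mathcal M(P)+O(\rho).\tag{2}$$

Case (a) shows that a bootstrap quantile has the form (1). Case (b) turns any critical value of that form into a coverage probability. Inverting the coverage gives a calibrated critical value, which again has the form (1). This leads to the main result.

**Proposition 1** (Cheung, Lee and Young (2005)). *Under the conditions of Section 2, the following hold for each $\alpha\in(0,1)$.*

(i) *If $m=o(n)$ and $m\to\infty$, then*

$$\mathbb P_F\{\theta\le I_m(\alpha)\}=\alpha-\frac mnD+\frac Km+O\Big(\frac1{m^2}+\frac{m^2}{n^2}\Big).$$

(ii) *If $m=o(n)$, $\ell=o(m)$ and $\ell\to\infty$, then*

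$$\mathbb P_F\{\theta\le J^*_{m,\ell}(\alpha)\}=\alpha-\Big(\frac{2m}n-\frac\ell m\Big)D-\frac K\ell+O\Big(\frac{m^2}{n^2}+\frac1{\ell^2}+\frac{\ell^2}{m^2}\Big).$$

(iii) *If $m,M=o(n)$, $L=o(M)$ and $m,L\to\infty$, then*

$$\begin{aligned}\mathbb P_F\{\theta\le J^\dagger_{m,M,L}(\alpha)\}={}&\alpha-\Big(\frac{m+M}n-\frac LM\Big)D+\Big(\frac1m-\frac1L\Big)K\\&+O\Big(\frac1{m^2}+\frac{m^2}{n^2}+\frac1{L^2}+\frac{L^2}{M^2}+\frac{M^2}{n^2}\Big).\end{aligned}$$

Equation (8) of CLY prints $+K/\ell$ in part (ii). Their own part (iii), from which they deduce it, gives the minus sign. The two versions are not equivalent. For $F=N(0,1)$ and $g(y)=y^2+y^4$, the statistic $n(\hat\theta-\theta)$ is distributed as $W+W^2/n$, so $K=-x^2h\ne0$. With $m\sim n^{1/2}$ and $\ell\sim n^{1/4}$, the versions differ by a term of order $n^{-1/4}$, while the remainder is $O(n^{-1/2})$.

The sign does not affect the resample sizes recommended by CLY. Each expansion bounds the coverage error by a constant times the sum of its remainder and the absolute values of the multipliers of $D$ and $K$.

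**Corollary 1.** *Under the conditions of Proposition 1, the orders of these bounds are minimized by the following choices, rounded to integers:*

(i) *$m\propto n^{1/2}$, which gives $O(n^{-1/2})$ for $I_m(\alpha)$;*

(ii) *$m\propto n^{3/4}$ and $\ell=2m^2/n$, which give $O(n^{-1/2})$ for $J^*_{m,\ell}(\alpha)$;*

(iii) *$m=L\propto n^{1/3}$ and $M=(mn)^{1/2}$, which give $O(n^{-2/3})$ for $J^\dagger_{m,M,L}(\alpha)$.*

## 5. Conclusion

The proof explains why only two constants occur in Proposition 1. The constant $K$ belongs to the sampling distribution itself, and $D$ belongs to the limiting normal problem. Every other effect above the remainder is a function of the error in the population moments, and vanishes when the population is $F$.

Positive definiteness of the Hessian, assumed in Proposition 1 of CLY as it is here, keeps the level sets of the statistic bounded. CLY also remark on an extension to indefinite Hessians, which we have not treated.

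## Appendix

The letter $c$ denotes positive constants. Lemma 1 is applied with finitely many choices of $f_\pm$, and the bounding functions it returns do not depend on $p$ or $\gamma$. One choice of $p$ and $\gamma$ therefore serves throughout.

### A.1. Preliminary results

Let $\tau(y)$ be a vector of $d_1$ monomials, beginning with the $d$ coordinates of $y$, whose covariance matrix under $F$ is nonsingular. Write $P\tau=\int\tau\,dP$, $\epsilon=N^{-1/2}$ and $V=N^{1/2}(P_N\tau-P\tau)$. Split points of $\mathbb R^{d_1}$ as $v=(z,w)$ with $z\in\mathbb R^d$. The Edgeworth density of $V$ through order $\epsilon^3$ is

$$\psi(v)=\psi_{\epsilon,\delta}(v)=\phi(v)\{1+\epsilon p_1(v)+\epsilon^2p_2(v)+\epsilon^3p_3(v)\}.$$

Here $\phi$ is a centred normal density and $p_j$ is a polynomial with the parity of $j$. Both depend smoothly on $\delta$, the list of moments of $\tau$ up to order five under $P$ minus those under $F$. Thus

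$$\psi_{-\epsilon,\delta}(-v)=\psi_{\epsilon,\delta}(v).\tag{3}$$

We quote one classical estimate, Theorem 9.10 of Bhattacharya and Rao (1976), in the following form.

> Let $j\ge3$, and let $V$ be $N^{-1/2}$ times a sum of $N$ independent, identically distributed, centred vectors whose $j$th absolute moment and inverse covariance matrix are bounded. Consider $\varphi_V$ minus the Fourier transform of the Edgeworth density through order $N^{-(j-3)/2}$. On $|\lambda|\le c_0N^{1/2}$, this difference and its derivatives up to order $j$ are $O(N^{-(j-2)/2}e^{-c_0|\lambda|^2})$. The implied constant and $c_0>0$ depend only on $j$, the dimension and the two bounds.

**Lemma 2.** *Let $P$ be $N$-regular and $\omega\ge N^{-2}$. Suppose that $S:\mathbb R^{d_1}\to\mathbb R$ satisfies, for all $v$, $v'=(z',w')$ and $r>0$,*

$$|S(z+\epsilon^4z',w+\epsilon w')-S(z,w)|\le\omega|v'|,\qquad\int_{|S-x|\le r}|\psi|=O(r).\tag{4}$$

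*Then $\mathbb P_P\{S(V)\le x\}=\int_{S\le x}\psi+O(\omega)$.*

**Proof of Lemma 2.** Let $\xi=(\xi_1,\xi_2)$ be independent of $V$, with a smooth characteristic function supported in a ball of small fixed radius $b$. The normalized self-convolution of a smooth, even bump function will do. Then $\xi$ has all moments and $\mathbb P(|\xi|\le1)>0$. Put $\zeta=(\epsilon^4\xi_1,\epsilon\xi_2)$. We claim that, uniformly in Borel sets $B$,

$$\mathbb P(V+\zeta\in B)=\mathbb E\int_{B-\zeta}\psi+O(N^{-2}).\tag{5}$$

It suffices to show that $(\varphi_V-\hat\psi)\varphi_\zeta$ and its derivatives up to order $d_1+1$ have $L^1$ norms $O(N^{-2})$. Fourier inversion then bounds the difference of the densities by $O\{N^{-2}(1+|v|)^{-d_1-1}\}$.

On $|\lambda|\le c_0N^{1/2}$ use the quoted estimate with $j=d_1+5$; the Edgeworth terms beyond $\epsilon^3$ contribute $O(N^{-2})$. On the rest of the support of $\varphi_\zeta$ we have $|\epsilon\lambda_2|\le b$ and $c_0/2\le|\epsilon\lambda_1|\le N^2$. There

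$$|Pe^{i\epsilon\lambda^T\tau}|\le|\varphi_F(\epsilon\lambda_1)|+\gamma+bP|\tau|\le1-c,$$

because Cramér's condition keeps $|\varphi_F|$ away from one outside any neighbourhood of zero. So $\varphi_V$, $\hat\psi$ and their derivatives are exponentially small on this region, whose volume is polynomial in $N$. This proves (5).

By (4) and (5), $\mathbb P\{S(V+\zeta)\le x\}=\int_{S\le x}\psi+O(\omega)$. They also give

$$\mathbb P\{|S(V)-x|\le r\}\,\mathbb P(|\xi|\le1)\le\mathbb P\{|S(V+\zeta)-x|\le r+\omega\}=O(r+\omega).$$

Removing $\zeta$ changes the first probability by at most $\mathbb P\{|S(V)-x|\le\omega|\xi|\}$. Conditioning on $\xi$ shows that this is $O(\omega)$. ∎

**Lemma 3.** *Let $M\le n$. Outside an event of probability $O(n^{-1})$, $F_n$ is $n$-regular and, given $F_n$, the resample distribution $(F_n)_M$ is $M$-regular with probability $1-O(M^{-1})$.*

**Proof of Lemma 3.** Let $P$ have bounded $2p$th moment. By Chebyshev's inequality, the moments of $P_N$ up to order $p$ are within $\gamma/2$ of those of $P$ with probability $1-O(N^{-1})$. Then $\varphi_{P_N}-\varphi_P$ has bounded gradient. Its modulus is therefore at most $\gamma/2$ on $|\lambda|\le N^2$, provided it is at most $\gamma/4$ on a suitable grid of $O(N^{2d})$ points. By Hoeffding's inequality, this fails with probability $O(N^{2d}e^{-cN})$. Apply the conclusion to $P=F$, and then to $P=F_n$, whose $2p$th moment is bounded with probability $1-O(n^{-1})$. ∎

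### A.2. Proof of Lemma 1

*Step 1: Reduction.* In case (a), take $\tau(y)=y$ and $f_\pm=0$. In case (b), choose $\tau$ as in Section A.1 so that $1$ and the entries of $\tau$ span, in $L^2(F)$, the monomials whose moments occur in (1). Polynomial identities valid $F$-almost everywhere hold on the support of $F$. The bounds on $\mathcal M(P_N)$ can therefore be written as $f_\pm(\delta_1+\epsilon V)$, where $\delta_1=P\tau-F\tau$ is part of $\delta$.

Since $\mathbb E|V|^4=O(1)$, altering $g$ and $f_\pm$ outside fixed neighbourhoods of the origin matters only with probability $O(N^{-2})$. So we may assume that $g\in C^6(\mathbb R^d)$ with $g(y)\ge c|y|^2$, and that $f_\pm$ are smooth and compactly supported with $|f_\pm|\le x/4$. For a large constant $c$, put

$$T_\pm=x+t\pm c\rho-s\,q(\hat a)+f_\pm(\delta_1+\epsilon V).$$

By Markov's inequality, $\rho|\hat a|^4$ is small outside an event of probability $O(\rho)$. Off the exceptional events, $T$ and $T_\pm$ are thus at most $2x$. But $R\le2x$ forces $\hat a$ to be bounded, and then $T_-<T\le T_+$. Hence

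$$\mathbb P(R\le T_-)-O(\rho)\le\mathbb P(R<T)\le\mathbb P(R\le T)\le\mathbb P(R\le T_+)+O(\rho).$$

Absorbing $\pm c\rho$ into $t$, we need only expand $\mathbb P(R\le T)$ for $T=x+t-s\,q(\hat a)+f(\delta_1+\epsilon V)$, where $f$ is $f_+$ or $f_-$.

*Step 2: Smoothness.* Define

$$Q_\epsilon(z)=\epsilon^{-2}g(\epsilon z)=\int_0^1(1-r)\,z^T\nabla^2g(r\epsilon z)\,z\,dr.$$

The integral is a $C^4$ function of $(\epsilon,z)\in\mathbb R^{1+d}$, and $Q_0(z)=z^TAz/2$. The event $R\le T$ is $S(V)\le x$, where

$$S(v)=Q_\epsilon(a+z)-Q_\epsilon(a)+s\,q(a+z)-f(\delta_1+\epsilon v)-t.\tag{6}$$

Regard $t,s,\delta,\epsilon,a$ as independent variables near zero, with $\epsilon$ of either sign, and set

$$\Psi(t,s,\delta;\epsilon,a)=\int_{S\le x}\psi_{\epsilon,\delta}(v)\,dv.$$

There is a fixed $r_0$ such that $S>2x$ for $|z|\ge r_0$. For $|z|\le r_0$ and all $w$, we have $|S-Q_0(z)|\le x/3$, and $\nabla_zS-\nabla Q_0$ is uniformly small. Fix $w$ and follow a ray from $z=0$. While $Q_0\le x/4$ we have $S<3x/4$. From there to radius $r_0$, $S$ increases at a rate bounded away from zero. This has two consequences.

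First, $\{S\le x\}$ meets the ray in an interval $[0,r^*]$. By the implicit function theorem, $r^*$ is $C^4$ in the five variables, with derivatives bounded by a polynomial in $|w|$. Using polar coordinates for $z$ and the Gaussian decay of $\psi$ in $w$, we see that $\Psi$ is $C^4$.

Second, for $r\le x/4$ the set $\{|S-x|\le r\}$ meets the ray in an interval of length $O(r)$. So $\min(S,2x)$ satisfies the second condition in (4), which is trivial for larger $r$. Its Lipschitz constants are $O(1)$ in $z$ and $O(\epsilon)$ in $w$. It therefore satisfies the first condition with $\omega=O(N^{-1})$ in case (b), and with $\omega=O(N^{-2})$ in case (a), where there is no $w$. In both cases Lemma 2 gives

$$\mathbb P(R\le T)=\Psi+O(\rho).$$

*Step 3: Parity.* Reversing the signs of $\epsilon$, $a$ and $v$ together leaves (6) unchanged. By (3),

$$\Psi(t,s,\delta;-\epsilon,-a)=\Psi(t,s,\delta;\epsilon,a).$$

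So the Taylor expansion of $\Psi$ has no terms of odd degree in $(\epsilon,a)$. The mixed terms are $O(|(t,s,\delta)|\,|(\epsilon,a)|^2)$, which is $O(|(t,s,\delta)|^2+|(\epsilon,a)|^4)$. Hence, with constant coefficients,

$$\Psi=\Psi(0)+c_1t+c_2s+c_3\epsilon^2+a^TBa+\big\{b_1^T\delta+b_2^T\epsilon a+O(|\delta|^2)\big\}+O(\rho).$$

Since $\epsilon a=\mu_P$, the expression in braces is $\mathcal M(P)$.

*Step 4: The coefficients.* In case (a), taking $P=F$ and $t=0$ gives $G_{N,F}(x)=\Psi(0)+c_3/N+O(N^{-2})$. Thus $K$ exists and $c_3=K$. In case (b), both $c_3\epsilon^2$ and $K/N$ are $O(\rho)$. The other coefficients are read off at $\epsilon=0$, $\delta=0$, where

$$\Psi=\mathbb P\{W+a^TAZ_0+s\,q(a+Z_0)\le x+t\}.$$

Clearly $\Psi(0)=\beta$ and $c_1=h$.

To find $B$, put $b=Aa$ and $Y=b^TZ_0$. For smooth $\chi$ supported near $x$,

$$\frac{d^2}{dr^2}\Big|_{r=0}\int\chi(y)\,\mathbb P(W+rY\le y)\,dy=-\mathbb E[Y^2\chi'(W)]=\int\chi(y)\,b^TJ''(y)\,b\,dy.$$

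As $\chi$ is arbitrary, $a^TBa=b^TJ''(x)b/2=h\,q(a)$.

To find $c_2$, put $\Gamma=(\Xi^T)^{-1}\Delta^T$. Then

$$W+s\,q(Z_0)=|\Xi^T(I+s\Gamma)Z_0|^2\{1+O(s^2)\}.$$

At $s=0$, the density of $(I+s\Gamma)Z_0$ has logarithmic derivative $z^T\Sigma^{-1}\Gamma z-\mathrm{tr}\,\Gamma$ with respect to $s$. Integration over $|\Xi^Tz|^2\le x$ gives $c_2=\mathrm{tr}[\Sigma^{-1}\Gamma J(x)]-\beta\,\mathrm{tr}\,\Gamma=D$. This proves (2). ∎

### A.3. Proof of Proposition 1

We twice use an elementary inversion. Suppose that a nondecreasing function of $t$ equals $\kappa t+b+\mathcal M(P)+O(t^2+\rho)$ for all small $t$. Here $\kappa>0$ is fixed, $b^2=O(\rho)$, and $\rho$ and $\delta=\delta(P)$ are small. Then the function changes sign at

$$-b/\kappa+\mathcal M(P)+O(\rho).$$

Indeed, for a large constant $c$, it is strictly positive and strictly negative, respectively, at the two points $-\{b+f_\mp(\delta)\}/\kappa\pm c(\rho+|\delta|^2)$.

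*Quantiles.* Inverting case (a) of Lemma 1 gives, for $N$-regular $P$ and small $u$, $a$ and $N^{-1}$,

$$G_{N,P}^{-1}(\beta+u)=x+\frac{u-K/N}h-q(a)+\mathcal M(P)+O(u^2+N^{-2}+|a|^4).\tag{7}$$

*Coverage.* Suppose also that $P_N$ is $N$-regular with probability $1-O(N^{-1})$. Let $k^{-1}$ and $s=k/N$ be small, and put $\rho=u^2+k^{-2}+s^2+|a|^4$. Then $N^{-1}=s/k\le\rho$.

Apply (7) to $(k,P_N)$, for which $s^{1/2}\hat a$ takes the place of $a$. By Markov's inequality, this vector is small outside an event of probability $O(s^2)$. So $G_{k,P_N}^{-1}(\beta+u)$ has the form (1) with $ht=u-K/k$, and case (b) of Lemma 1 yields

$$\begin{aligned}1-\pi_{N,k,P}(\alpha-u)={}&\beta+u-\frac Kk+\frac kND+h\,q(a)+\mathcal M(P)\\&+O\Big(u^2+\frac1{k^2}+\frac{k^2}{N^2}+|a|^4\Big).\end{aligned}\tag{8}$$

By Lemma 3 we may take $(N,k,P)=(n,m,F)$ and $u=0$. Then $a=0$ and $\mathcal M(F)=0$, which proves (i).

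*Calibration.* Now let $\rho$ be the sum in the remainder of (iii), so that $n^{-1}\le\rho$, and put $Z=n^{1/2}\bar X$. Outside an event of probability $O(\rho)$, the conclusions of Lemma 3 hold and $(m+M)|Z|^2/n$ is small. We may then use (8) with $(N,k,P)=(M,L,F_n)$ and $a=(M/n)^{1/2}Z$. Inversion gives $\pi_{M,L,F_n}^{-1}(\alpha)=\alpha-\hat u$, where

$$\hat u=\frac KL-\frac LMD-\frac Mn\,h\,q(Z)+\mathcal M(F_n)+O\{\rho(1+|Z|^4)\}.$$

The limit $J^\dagger_{m,M,L}(\alpha)$ lies below $\theta$ exactly when $n(\hat\theta-\theta)<T$, where $T=G_{m,F_n}^{-1}(\beta+\hat u)$. By (7),

$$T=x+\frac1h\Big\{\Big(\frac1L-\frac1m\Big)K-\frac LMD\Big\}-\frac{m+M}n\,q(Z)+\mathcal M(F_n)+O\{\rho(1+|Z|^4)\}.$$

This is (1) for $(N,P)=(n,F)$, with $s=(m+M)/n$. Again $a=0$ and $\mathcal M(F)=0$, so Lemma 1 gives

$$\mathbb P_F\{n(\hat\theta-\theta)<T\}=\beta+\Big(\frac1L-\frac1m\Big)K+\Big(\frac{m+M}n-\frac LM\Big)D+O(\rho).$$

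Taking complements proves (iii). For (ii), put $M=m$ and $L=\ell$, and note that $m^{-1}\le\ell^{-2}+\ell^2m^{-2}$. ∎

### A.4. Proof of Corollary 1

The bound in (i) contains $m/n$ and $1/m$, whose product is $n^{-1}$. Terms of the bounds in (ii) and (iii) satisfy, respectively,

$$\Big(\frac1\ell\Big)^2\cdot\frac{\ell^2}{m^2}\cdot\frac{m^2}{n^2}=n^{-2},\qquad\frac1{L^2}\cdot\frac{L^2}{M^2}\cdot\frac{M^2}{n^2}=n^{-2}.$$

The three bounds are therefore at least of orders $n^{-1/2}$, $n^{-1/2}$ and $n^{-2/3}$. Substitution shows that the stated choices attain these orders. In (ii), the multiplier of $D$ is $O(m^{-1})$ after rounding. In (iii), the multiplier of $K$ vanishes and that of $D$ is $O(m/n)$. ∎
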